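# Shallow Temporal Decision Trees: Minimum Recovery Cost with a Tight Guarantee on Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal decision tree selects a recovery action by reading sensors in order of time, subject to deadlines. Console, Picardi and Theseider Dupré showed how to build such a tree with minimum expected recovery cost. On $n$ fault situations, however, their tree can be deeper than necessary by a factor $\Omega(n/\log n)$. For every fixed $\varepsilon\in(0,1)$ we give a deterministic polynomial-time algorithm that attains the same cost with depth at most $(2+\varepsilon)D\ln n+(\ln n)^{1+\varepsilon}$, where $D$ is the least depth of a minimum-cost tree. We also prove that the constant 2 cannot be lowered unless P = NP, even with binary sensors, two time labels and two basic actions.

## 1. Introduction

An embedded controller that detects a fault has little time and little memory with which to choose a response. One remedy is to reason about a model of the device off-line and to install only a decision tree. For a dynamic device the tree must say when each sensor is to be read. Past values are not stored, so the readings along a branch must move forward in time, and they must end before a deadline that depends on the unknown fault.

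Console, Picardi and Theseider Dupré (2003) formalized these *temporal decision trees*. Their main result identifies the minimum expected cost of the selected recovery action and gives an algorithm that attains it. To keep the tree small, the algorithm uses the entropy rule of ID3 (Quinlan, 1986), for which no guarantee is proved.

For atemporal trees, a greedy rule achieves depth within a factor of about $2\ln n$ of the optimum (Moshkov, 1983). The analysis needs every test to remain available until it is used. In a temporal tree, one late reading discards all earlier ones. The right decision may then still be reachable, but only through many more readings. We know of no earlier nontrivial guarantee on depth in this setting.

In this paper we show that the factor $2\ln n$ can be recovered asymptotically, with arbitrarily many time labels and arbitrary deadlines, while the recovery cost stays exactly minimum. We also show that this factor is best possible in polynomial time unless P = NP. The standard reduction from set cover only excludes factors below $\ln n$.

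Section 2 recalls the model. Section 3 turns the construction of a shallow tree into a covering problem and states our two theorems. Section 4 presents the algorithm, section 5 explains the lower bound, and section 6 discusses related work and open questions. Proofs are in Appendix A.

## 2. Basic Notions on Temporal Decision Trees

The notions in this section are due to Console et al. (2003).

### 2.1 Examples and Recovery Actions

Basic recovery actions carry a strict partial order, in which a stronger action can replace a weaker one. For a nonempty set $S$ of basic actions, $\mathbf{merge}(S)$ is the set of its maximal elements. Such a set is a *compound action*. We write $A\preceq A'$ if each member of $A$ is equal to, or weaker than, a member of $A'$. The cost function $\chi$ satisfies $\chi(A)<\chi(A')$ whenever $A\preceq A'$ and $A\ne A'$.

**Definition 1** A *te-set* consists of $n\ge2$ fault situations, a finite set of sensors and a finite set of time labels. An *observation* is a pair formed by a sensor and a time label. Each situation $x$ has a value $\mathbf{Val}(x,o)$ for each observation $o$, a basic action $\mathbf{Act}(x)$, a deadline $\mathbf{Dl}(x)$ and a probability $P(x)>0$. ◇

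Values later than the deadline of a situation may be filled in arbitrarily. We write $N$ for the size of the input, which includes the table of values and the order on basic actions.

### 2.2 Trees and Their Cost

**Definition 2** A *temporal decision tree* has internal nodes labelled with observations, edges labelled with their values, and leaves labelled with compound actions. Time labels never decrease along a path from the root. Branches that no situation reaches may be omitted. The tree is *compatible* with the te-set if:

**(1)** the time label of each internal node is at most the deadline of every situation that reaches it;

**(2)** each leaf is labelled with the merge of the actions of the situations that reach it.

Its *expected cost* is $\sum_xP(x)\chi(\text{label of the leaf reached by }x)$. Its *depth* is the largest number of internal nodes on a path from the root to a leaf. ◇

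**Definition 3** Write $x\sim y$ if $x$ and $y$ agree on all observations with time label at most $\min\{\mathbf{Dl}(x),\mathbf{Dl}(y)\}$. Let $\approx$ be the transitive closure of $\sim$. The *target action* of $x$ is $A(x)=\mathbf{merge}(\{\mathbf{Act}(y):y\approx x\})$. ◇

Definition 17 of Console et al. prints a strict inequality here. We use the weak one, which matches their compatibility condition and their proofs.

**Theorem 4** (Console et al., 2003, Theorem 20 and section 6) *The minimum expected cost of a compatible tree is $\overline{\mathcal X}=\sum_xP(x)\chi(A(x))$, and a tree with this cost can be built in polynomial time.*

We call a compatible tree with cost $\overline{\mathcal X}$ *cost-optimal*. Throughout the paper, $D$ is the least depth of a cost-optimal tree.

## 3. The Problem of Building Shallow Trees

In this section we explain why preserving the minimum cost does not control depth. We then reformulate the problem and state the results.

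### 3.1 Why Safe Time Labels Are Not Enough

Console et al. call a time label *safe* at a node if discarding all earlier observations leaves the minimum cost of the current examples unchanged. Their algorithm selects an observation of minimum entropy among those with a safe label.

**Example 1** *Let $n\ge6$ be a multiple of 3. Take $n$ equiprobable situations with distinct incomparable actions and deadline 1. At time 0, $\lceil\log_2n\rceil$ binary sensors spell the index of the situation. At time 1, a ternary sensor divides the situations into equal thirds, and each situation has a binary sensor that reads 1 for it alone. All other observations are constant.*

*Label 1 is safe, and the ternary sensor is the only one that gives more than one bit of information. It is therefore chosen at the root. From then on, situations can only be excluded one at a time. The resulting tree has depth $n/3$ and average depth at least $n/6$, whereas $D\le\lceil\log_2n\rceil$.* ◇

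### 3.2 Restating the Problem

Cost-optimality can be expressed as a condition on pairs of situations.

**Definition 5** A *conflict* is a pair $\{x,y\}$ with $A(x)\ne A(y)$. A tree *resolves* it if $x$ and $y$ both reach a node at which their values differ and whose time label is at most $\min\{\mathbf{Dl}(x),\mathbf{Dl}(y)\}$. ◇

**Proposition 6** *Every cost-optimal tree resolves all conflicts. Every temporal decision tree that resolves all conflicts can be made cost-optimal in polynomial time, by pruning it and relabelling its leaves. Moreover, $D\le n-1$.*

Next we remove the deadlines and the ties between time labels.

**Definition 7** Let $W$ be a family of $M$ words of length $m$ over $\Omega\cup\{\checkmark\}$, where $\checkmark\notin\Omega$. The members of $\Omega$ are called *letters*. In an *ordered tree*, each internal node is labelled with a position in $\{1,\dots,m\}$ and has one child for each letter. Positions strictly increase along paths.

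A word $w$ starts at the root. At a node labelled $i$ it stops, and is *covered*, if $w_i=\checkmark$. Otherwise it moves to the child for $w_i$. We put $\mathrm{miss}_T(w)=1$ if $w$ reaches a leaf of $T$, and $\mathrm{miss}_T(w)=0$ if it is covered. A *cover* is an ordered tree that covers all of $W$. ◇

Given a te-set, let $\Omega$ be its set of sensor values. Go through the time labels in increasing order, and for each one write the list of its observations $n$ times. Call the resulting sequence $o_1,\dots,o_m$. For each conflict $\{x,y\}$, with its members in any fixed order, form the word

$$
w_i=\begin{cases}\checkmark&\text{if }\mathbf{Val}(x,o_i)\ne\mathbf{Val}(y,o_i)\text{ and the time of }o_i\text{ is at most }\min\{\mathbf{Dl}(x),\mathbf{Dl}(y)\},\\ \mathbf{Val}(x,o_i)&\text{otherwise.}\end{cases}
$$

Then $m\le nN$ and $2M<n^2$. If there are no conflicts, a single leaf is cost-optimal, so we assume $M\ge1$.

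**Proposition 8** *These words have a cover of depth $D$. Every cover can be converted in polynomial time into a cost-optimal tree of no greater depth.*

### 3.3 The Main Results

**Theorem 9** *Fix $\varepsilon\in(0,1)$. There are deterministic algorithms that, for every te-set, build a cost-optimal tree*

*(i) of depth at most $(2+\varepsilon)D\ln n+(\ln n)^{1+\varepsilon}$, in polynomial time;*

*(ii) of depth at most $(2+\varepsilon)D\ln n$, in time $N^{O(\log\log n)}$.*

If $D\ge(\ln n)^\gamma$ for some fixed $\gamma>0$, running (i) with a smaller $\varepsilon$ absorbs the additive term for large $n$. On all such te-sets we obtain the ratio $(2+\varepsilon)\ln n$ in polynomial time. The leading constant is optimal, even if a much larger additive term is allowed.

**Theorem 10** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. Unless P = NP, no polynomial-time algorithm always builds a cost-optimal tree of depth at most $(2-\varepsilon)D\ln n+O(n^\delta)$. This holds even for te-sets with binary sensors, two time labels, two basic actions and a common deadline.*

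## 4. The Algorithm

The algorithm builds a cover in stages. A stage assigns fractional *rates* to possible readings, rounds them into the top part of a tree, and tries to complete the tree recursively. A recursive call that fails returns a linear inequality explaining the failure. The stage uses it to revise the rates and tries again. If all attempts fail, the average of these inequalities explains the failure of the stage itself.

### 4.1 States and Certificates

The parameters are an integer $d\ge1$, which is a guess for $D$, an integer $R\ge2$, and a rational constant $\kappa\in(0,1/2]$. Put

$$
L=\lfloor\log_RM\rfloor+1,\qquad K=\frac{\ln(2M)}{1-\kappa},\qquad\eta=\frac{\kappa}{L+1},\qquad\beta=\frac{\eta}{2Rd},\qquad I=\left\lceil\frac{\ln(Rm)}{\beta^2}\right\rceil .
$$

When a branch skips a position, the algorithm assumes a letter for it. Words that disagree with this letter stay on the branch, and they receive a credit equal to the rate of the skipped reading.

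**Definition 11** A *state* is a tuple $\sigma=(F,j,c,b,q)$. Here $F\subseteq W$ is the set of words on the current branch, $j\in\{1,\dots,m+1\}$ is the next position, $c_w\ge0$ is the credit of $w\in F$, $b\ge0$ is the sum of the rates met so far, and $q$ is a counter of readings. Its *potential* is

$$
\Phi(\sigma)=\frac1M\sum_{w\in F}e^{Kc_w}+\frac12(1+\kappa)^qe^{-\kappa Kb}.
$$

The state is *sound* if $\Phi(\sigma)\le\frac32+\frac{j-1}{2m}$. ◇

The initial state $\sigma_0=(W,1,0,0,0)$ is sound. In a sound state $\Phi\le2$. Since $\ln(1+\kappa)\ge\kappa/(1+\kappa)$, this gives

$$
c_w\le1-\kappa\quad(w\in F),\qquad q\le(1+\kappa)Kb+3/\kappa.\tag{1}
$$

**Definition 12** Let $\mathcal T_j$ be the set of ordered trees of depth at most $d$ that use only positions $\ge j$. Let $z=(\mu,\alpha)$ consist of nonnegative numbers $\mu_w$, for $w\in F$, and $\alpha$, with total sum 1. Put

$$
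\Gamma(\sigma,z,T)=\sum_{w\in F}\mu_w\big(\mathrm{miss}_T(w)-c_w\big)+\alpha\,\frac{b+\mathrm{depth}(T)-d}{d}.
$$

We call $z$ a *certificate of margin $\gamma$* for $\sigma$ if $\Gamma(\sigma,z,T)\ge\gamma$ for all $T\in\mathcal T_j$. ◇

A cover $T$ of depth at most $d$ has $\Gamma(\sigma_0,z,T)\le0$ for every $z$. Hence, if $d\ge D$, the initial state has no certificate of positive margin.

### 4.2 Implementing a Stage

There are too many sequences of answers to keep rates for all of them. A stage keeps rates for fewer than $R$ sequences, chosen so that any observed departure from them leaves few words.

**Definition 13** Let $\sigma=(F,j,c,b,q)$ have $F\ne\emptyset$ and $j\le m$. Its *skeleton* is a rooted tree in which each vertex $u$ has a position and a *cell* $C_u\subseteq F$. The root has position $j$ and cell $F$. At a vertex $u$ with position $i\le m$, call a letter $a$ *large* if more than $|F|/R$ words $w\in C_u$ have $w_i=a$.

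- If at least two letters are large, $u$ is a *fork*. For each large letter $a$ it has an edge labelled $a$, to a child with cell $\{w\in C_u:w_i=a\}$.
- Otherwise $u$ has one child, with the same cell $C_u$. The edge is labelled with the large letter if there is one, and with any letter if not.

Children have position $i+1$, and vertices with position $m+1$ are leaves. We write $U$ for the set of non-leaf vertices. ◇

Cells at the same position are disjoint, and each has more than $|F|/R$ words. The skeleton therefore has at most $R-1$ leaves and at most $R-2$ forks, and $|U|+1\le Rm$.

Suppose rates $y_u\ge0$ are given for $u\in U$. Consider a vertex $u$ with position $i$ and a state $(G,i,c,b,q)$. For a letter $a$, put $G_a=\{w\in G:w_i=a\}$ and define

$$
\begin{aligned}
\mathrm{read}_a&=(G_a,\ i+1,\ c,\ b+y_u,\ q),\\
\mathrm{keep}_a&=(G_a,\ i+1,\ c,\ b+y_u,\ q+1),\\
\mathrm{skip}_a&=(G,\ i+1,\ c^+,\ b+y_u,\ q).
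\end{aligned}
$$

Here $c^+_w=c_w$ for $w\in G_a$, and $c^+_w=c_w+y_u$ for all other $w\in G$, including those with $w_i=\checkmark$.

Function ROUND (Figure 1) reads the position of every fork. At any other vertex it reads or skips, whichever gives the smaller potential. The two potentials in line 10 are computed to absolute accuracy $1/(4m)$.

```
 1  function Round(vertex u, state σ = (G,i,c,b,q), rates y)
 2  returns an ordered tree whose leaves, called exits, carry states
 3  begin
 4    if G is empty or i = m+1 then return an exit carrying σ;
 5    for each letter a do child[a] ← an exit carrying read_a;
 6    if u is a fork then
 7      for each edge (u,u') with letter a do child[a] ← Round(u', read_a, y);
 8    else begin
 9      let (u,u') be the only edge out of u, and h its letter;
10      if Φ(skip_h) ≤ Φ(keep_h) then return Round(u', skip_h, y);
11      child[h] ← Round(u', keep_h, y);
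12    end;
13    return a node labelled i with the subtrees child[a];
14  end.
```

Figure 1: Turning rates into the top part of a tree.

Each exit has a *trace* $(u_1,h_1),\dots,(u_r,h_r)$. It lists the vertices processed on the way to the exit, with the letter read or assumed at each. The vertices form a path from the root of the skeleton, with edge labels $h_1,\dots,h_{r-1}$. The last letter $h_r$ need not label an edge. Put $\Delta_i(w)=1$ if $w_{j+i-1}\ne h_i$, and $\Delta_i(w)=0$ otherwise.

**Proposition 14** *Run* ROUND *from the root of the skeleton of a sound state $\sigma=(F,j,c,b,q)$. Let an exit with a trace of length $r$ carry the state $\sigma'=(F',j+r,c',b',q')$. Then:*

*(i) $F'$ is the set of words of $F$ that reach the exit, and either $|F'|\le|F|/R$ or $j+r=m+1$;*

*(ii) the exit has depth at most $q'-q+R$;*

*(iii) $b'=b+\sum_iy_{u_i}$, and $c'_w=c_w+\sum_iy_{u_i}\Delta_i(w)$ for $w\in F'$;*

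*(iv) $\sigma'$ is sound.*

### 4.3 Learning the Rates

Suppose the recursive call at an exit returns a certificate $z=(\mu,\alpha)$. Extend $\mu$ by zero to all of $F$. Using the trace of that exit, define the *gains*

$$
g_{u_i}=\sum_w\mu_w\Delta_i(w)-\frac\alpha d\quad(1\le i\le r),\qquad g_u=0\quad\text{for all other }u.\tag{2}
$$

They lie in $[-1,1]$. Function SOLVE (Figure 2) updates the rates multiplicatively according to these gains. An extra index $\circ$, whose gain is always zero, holds the unused rate.

```
 1  function Solve(state σ = (F,j,c,b,q))
 2  returns an ordered tree or a certificate
 3  begin
 4    if b > (1+κ)d then return the certificate with α = 1;
 5    if F is empty then return a leaf;
 6    if j = m+1 then return the certificate with μ_w = 1 for some w ∈ F;
 7    build the skeleton of σ;  ω_u ← 1 for all u ∈ U ∪ {∘};
 8    repeat I times begin
 9      y_u ← R·d·ω_u / (sum of all weights ω), for all u ∈ U;
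10      Top ← Round(root of the skeleton, σ, y);
11      call Solve on the state of every exit of Top;
12      if all calls return trees then return Top with these trees at its exits;
13      choose an exit whose call returned a certificate z, and record z;
14      ω_u ← ω_u·(1 + β·g_u) for all u ∈ U, with g as in (2);
15    end;
16    return the average of the I recorded certificates;
17  end.
```

Figure 2: Building a tree or a certificate.

The next proposition is the core of the analysis. The potential is carried from one stage to the next, so the logarithmic cost of rounding is paid only once along a branch.

**Proposition 15** *Let $Q=(1+\kappa)^2Kd+3/\kappa$. Let $\sigma=(F,j,c,b,q)$ be sound, with $|F|<R^k$ for an integer $0\le k\le L$. Then* SOLVE$(\sigma)$ *returns one of the following:*

- *an ordered tree that uses only positions $\ge j$, covers $F$, and has depth at most $Q-q+kR$;*
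- *a certificate of margin $\kappa-k\eta$ for $\sigma$.*

Apply this to $\sigma_0$ with $k=L$. Since $\kappa-L\eta>0$, the call returns a cover whenever $d\ge D$. For any $d$, a returned cover has depth at most

$$
\frac{(1+\kappa)^2}{1-\kappa}\,d\ln(2M)+\frac3\kappa+LR.\tag{3}
$$

### 4.4 Complexity

**Proposition 16** *For fixed $\kappa$, $1\le d\le n$ and $2\le R\le2n$, the call* SOLVE$(\sigma_0)$ *takes*

$$
N^{O(1)}(d\log N)^{O(\log n/\log R)}
$$

*bit operations. Any tree it returns has polynomial size.*

A larger $R$ shortens the recursion but allows more forks on a branch. The choice $R=d+\lceil(\ln n)^\varepsilon\rceil$ makes the time polynomial and gives Theorem 9(i). The choice $R=d$ leads to Theorem 9(ii).

### 4.5 An Example

**Example 2** *Return to Example 1, with $d\le n/12$. Consider a state at the first position of time 1. Suppose that $F$ contains the words of $2d$ disjoint conflicts, all within the same third. These words follow a common path until they are covered, and each reading covers at most one of them. Every tree of depth at most $d$ therefore misses at least half of them.*

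*If their average credit is $\bar c$, the uniform distribution on them, with $\alpha=0$, is a certificate of margin $1/2-\bar c$. In (2), such a certificate gives positive gain to the skipped readings of time 0 that would have removed these words from the branch. It thus records that waiting was a mistake, although label 1 was safe.* ◇

## 5. The Limits of Approximation

The factor 2 in Theorem 9 comes from the bound $\ln(2M)<2\ln n$. To show that it is necessary, we arrange the situations in groups, each with two sides that require different actions. Readings at time 0 eliminate situations, as sets do in a set cover instance. The identity of the group is revealed only at time 1. Before then, a tree must eliminate one whole side of every group.

If a hidden labelling problem has a solution, a few readings do this. If it is far from having one, there is a group in which the readings are divided evenly between the two sides. Only half of them then help to eliminate either side, which doubles the usual logarithmic gap.

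The labelling problem is *label cover*. An instance is a bipartite graph, possibly with parallel or weighted edges, and an alphabet. Each edge $e$ has a partial map $\pi_e$ from the alphabet to itself. A labelling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* is the largest weighted fraction of edges satisfied by a labelling. We use the following result.

**Theorem 17** (Dinur & Steurer, 2014, Corollary 1.4 of the arXiv version) *For every constant $c>0$, given a label cover instance of size $S$ with alphabet size at most $S$, it is NP-hard to decide whether its value is 1 or at most $(\log S)^{-c}$.*

## 6. Conclusions

We have strengthened the minimum-cost theorem for temporal decision trees with a guarantee on depth, and shown that its asymptotic factor $2\ln n$ is optimal unless P = NP.

The closest earlier guarantees concern atemporal trees. Moshkov's greedy algorithm has depth at most $D\ln M+1$, where $M$ counts the pairs of rows with different decisions (Moshkov, 1983; Moshkov & Zielosko, 2011). Our use of conflicting pairs follows that work. Cicalese, Laber and Saettler (2013) approximate worst-case and expected testing cost simultaneously, and Szyfelbein (2026) gives simpler logarithmic approximations for the optimal decision tree problem. None of these settings has tests that expire.

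Szyfelbein and Dereniowski (2026) study precedence constraints, under which a test requires all its predecessors to be performed first. There, performing a test makes further tests available. Here, earlier tests may be skipped and are then lost. Gupta, Nagarajan and Vazirani (2013) treat multistage robust set cover, in which sets remain available at increasing prices and information arrives independently of the sets bought.

The algorithm combines several known ideas:

- Its potential is a pessimistic estimator (Raghavan, 1988; Young, 1995), similar to the one used for online set cover by Alon et al. (2009).
- The update of the rates is the multiplicative weights method (Arora, Hazan, & Kale, 2012).
- Extracting an inequality from a failed rounding is the round-or-cut approach (Carr et al., 2000), and passing inequalities to earlier stages is familiar from nested decomposition (Birge, 1985).
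- Recursing only on the smaller branches is related to the rank argument of Ehrenfeucht and Haussler (1989).

What we add is a certificate that can be passed back across skipped readings, and a skeleton that makes the nested search polynomial. The lower bound builds on the set cover reductions of Feige (1998) and Moshkovitz (2015), with the partition systems of Naor, Schulman and Srinivasan (1995). The additional step is to divide each group into two sides and to delay its identity.

Two questions remain open. When $D$ is unbounded but smaller than every power of $\log n$, our polynomial-time ratio is only $O(\log^{1+\varepsilon}n)$, and the ratio $(2+\varepsilon)\ln n$ takes slightly superpolynomial time. Also, our guarantee compares worst-case depths. It does not compare the average depth or the number of nodes with their own optima.

## Appendix A. Proofs

We prove the propositions first and then the two main theorems.

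**Proof of Proposition 6.** In a compatible tree, a node reached by both $x$ and $y$ has time label at most both deadlines. If $x\sim y$, they therefore reach the same leaf. So the situations at a leaf form a union of $\approx$-classes, and the label $B$ of the leaf of $x$ satisfies $A(x)\preceq B$. Probabilities are positive and $\chi$ is strictly monotone. Hence the tree has cost $\overline{\mathcal X}$ exactly when every $x$ receives $A(x)$. In that case the members of a conflict part at some node, and by compatibility that node resolves the conflict.

Conversely, let a tree resolve all conflicts. Remove its unreached branches. Cut each path at the first node where all situations have the same target action, which happens at the latest at a leaf. Label each leaf with the merge of the actions of its situations.

Let $x$ reach a remaining internal node $\nu$. Some $y$ reaching $\nu$ is in conflict with $x$. This conflict is resolved at $\nu$ or below it, at a time at most $\mathbf{Dl}(x)$. Time labels do not decrease, so the label of $\nu$ is at most $\mathbf{Dl}(x)$. Thus the tree is compatible. Each leaf holds a union of $\approx$-classes with the same set of maximal actions, and that set is its label. So the tree is cost-optimal.

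Such a tree exists: the members of a conflict are not related by $\sim$, so reading all observations in order of time resolves every conflict. Finally, in a cost-optimal tree we can bypass any node at which all situations have the same value. Afterwards each edge strictly reduces the set of situations, so $D\le n-1$. ◇

**Proof of Proposition 8.** Regard an ordered tree as a temporal decision tree, by reading position $i$ as $o_i$. The word of a conflict $\{x,y\}$ follows the path of $x$ until it is covered. If a node resolves the conflict, the word has $\checkmark$ there, so it is covered.

Conversely, suppose the word is covered at a node $\nu$. The time labels of $\nu$ and of its ancestors are at most both deadlines. The word has no $\checkmark$ at the proper ancestors, so $x$ and $y$ agree at them. Thus $\nu$ resolves the conflict. With Proposition 6, this proves the second claim.

For the first claim, take a cost-optimal tree of depth $D<n$. If the $i$th node of a path carries observation $o$, give it the position of the $i$th copy of $o$. Positions then strictly increase along paths. Adding leaves for the missing letters gives a cover of depth $D$. ◇

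**Proof of Proposition 14.** (i) By induction along the calls, the set $G$ at a vertex $u$ consists of the words of $F$ that reach the current point of the tree, and $G\subseteq C_u$. The inclusion survives a skip because a non-fork passes its whole cell to its child. An exit made in line 4 has no words or has position $m+1$. Any other exit belongs to a letter that labels no edge out of $u$. That letter is not large, so $|F'|\le|F|/R$.

(ii) Every node on the path to the exit increments $q$, except for the forks and possibly the last node. There are at most $R-2$ forks.

(iii) Every transition at $u_i$ adds $y_{u_i}$ to $b$. A skip adds $y_{u_i}\Delta_i(w)$ to $c_w$. The other transitions leave credits unchanged and retain only words with $\Delta_i(w)=0$.

(iv) It suffices to show that each transition raises $\Phi$ by at most $1/(2m)$. A transition to $\mathrm{read}_a$ does not raise it. At a non-fork $u$ with letter $h$, put $\rho=1-e^{-Ky_u}$ and consider

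$$
\rho\,\Phi(\mathrm{keep}_h)+(1-\rho)\,\Phi(\mathrm{skip}_h).
$$

A word of $G_h$ contributes to this average what it contributes to the current potential. So does any other word of $G$, because $(1-\rho)e^{Ky_u}=1$. The last term of the potential is multiplied by $(1+\kappa\rho)e^{-\kappa Ky_u}$, which is at most 1 because $\rho\le Ky_u$. Hence the smaller of the two potentials is at most the current one. The one selected in line 10 exceeds the smaller by at most $1/(2m)$. ◇

**Proof of Proposition 15.** Call a return in lines 4–6 *immediate*. For a sound state, an immediate return satisfies the conclusion with $k=0$, whatever the size of $F$:

- In line 4, $\Gamma\ge(b-d)/d>\kappa$ for every tree.
- In line 5, $b\le(1+\kappa)d$. By (1) we have $Q-q\ge0$, so the leaf meets the depth bound.
- In line 6, $\mathcal T_{m+1}$ contains only the leaf, and $\Gamma=1-c_w\ge\kappa$ by (1).

We now use induction on $k$. If $k=0$, then $F$ is empty and the return is immediate. Let $k\ge1$, and suppose the return is not immediate. By Proposition 14, the state of every exit is sound, and it either returns immediately or has fewer than $R^{k-1}$ words. So every call in line 11 satisfies the conclusion for $k-1$.

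If line 12 returns a tree, that tree is ordered and covers $F$. A path through an exit with counter $q'$ has depth at most

$$
(q'-q+R)+\big(Q-q'+(k-1)R\big)=Q-q+kR.
$$

Suppose instead that all $I$ rounds fail. Fix any $T\in\mathcal T_j$.

*The rates of $T$.* For $u\in U$ with position $i$, the skeleton path to $u$ supplies letters for the positions $j,\dots,i-1$. Follow these letters in $T$ until a leaf or a node with position $\ge i$ is reached. Put $y^T_u=1$ if this is a node labelled $i$, and $y^T_u=0$ otherwise. Along one path of the skeleton, the ones correspond to distinct nodes on one path of $T$, so there are at most $d$ of them. The skeleton has fewer than $R$ leaves, so

$$
\sum_{u\in U}y^T_u\le Rd.\tag{4}
$$

*One round.* Consider the exit chosen in line 13, with state $\sigma'$, trace $(u_1,h_1),\dots,(u_r,h_r)$ and certificate $z$. Follow $h_1,\dots,h_r$ in $T$ until a leaf or a node with position $\ge j+r$ is reached. Let $T'\in\mathcal T_{j+r}$ be the subtree rooted there. The nodes passed on the way have exactly the positions of the vertices $u_i$ with $y^T_{u_i}=1$. Therefore

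$$
\mathrm{depth}(T)\ge\mathrm{depth}(T')+\sum_iy^T_{u_i},\qquad
\mathrm{miss}_T(w)\ge\mathrm{miss}_{T'}(w)-\sum_iy^T_{u_i}\Delta_i(w).
$$

To check the second inequality, note that if its sum is zero then $w$ follows the trace to $T'$, and equality holds. Otherwise its right side is at most zero.

Combining these inequalities with Proposition 14(iii) gives, for $w\in F'$,

$$
\begin{aligned}
\mathrm{miss}_T(w)-c_w&\ge\mathrm{miss}_{T'}(w)-c'_w+\sum_i(y_{u_i}-y^T_{u_i})\Delta_i(w),\\
b+\mathrm{depth}(T)&\ge b'+\mathrm{depth}(T')-\sum_i(y_{u_i}-y^T_{u_i}).
\end{aligned}
$$

Multiply by $\mu_w$ and $\alpha/d$ respectively, and add. By (2) and the induction hypothesis,

$$
\Gamma(\sigma,z,T)\ge\Gamma(\sigma',z,T')+\langle g,y-y^T\rangle\ge\kappa-(k-1)\eta+\langle g,y-y^T\rangle.\tag{5}
$$

*All rounds.* The skeleton, and hence $y^T$, is the same in every round. Below, $\sum$ runs over the $I$ rounds, and $Z$ is the final total weight. The initial total is at most $Rm$, and each round multiplies the total by $1+\beta\langle g,y\rangle/(Rd)$. Thus

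$$
\ln Z\le\ln(Rm)+\frac\beta{Rd}\sum\langle g,y\rangle.
$$

For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$. Since $Z$ is at least each single weight, $\ln Z\ge\beta\sum g_u-I\beta^2$ for every $u\in U\cup\{\circ\}$. Average these inequalities with coefficients $y^T_u/(Rd)$, placing the remaining mass on $\circ$, as (4) allows. This gives

$$
\ln Z\ge\frac\beta{Rd}\sum\langle g,y^T\rangle-I\beta^2.
$$

Comparing the two bounds on $\ln Z$,

$$
\frac1I\sum\langle g,y-y^T\rangle\ge-Rd\left(\beta+\frac{\ln(Rm)}{\beta I}\right)\ge-2Rd\beta=-\eta.
$$

The function $\Gamma$ is linear in $z$. Averaging (5) over the rounds shows that the vector $\bar z$ returned in line 16 satisfies $\Gamma(\sigma,\bar z,T)\ge\kappa-k\eta$. Since $T$ was arbitrary, $\bar z$ is the required certificate. ◇

**Proof of Proposition 16.** By Proposition 14(i), non-immediate calls occur only at recursion levels $0,\dots,L-1$. The exits of one round have disjoint sets of words. So the sizes of the sets $F$ at level $\ell$ sum to at most $MI^\ell$, and there are at most $MI^\ell$ non-immediate calls at that level. Each has at most $I$ rounds. A round, including its immediate calls, takes polynomially many arithmetic operations.

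The numbers have polynomial length. Certificates arise from unit vectors by at most $L$ nested averages, so their entries are multiples of $I^{-L}$. A weight is a product of at most $I=N^{O(1)}$ rational factors of polynomial length. Credits and the values $b$ are sums of at most $m$ rates, and none exceeds $(R+2)d$. The potentials can therefore be evaluated to accuracy $1/(4m)$ in polynomial time.

The total time is thus $N^{O(1)}I^L$. The stated bound follows from $I=O(R^2d^2\log^3N)$, $R^L\le RM$ and $L\le1+2\ln n/\ln R$. Every internal node of a returned tree is reached by some word, so there are at most $Mm$ internal nodes. ◇

**Proof of Theorem 9.** By Proposition 8 it suffices to build covers of the stated depths. Choose $\kappa$ with $2(1+\kappa)^2/(1-\kappa)\le2+\varepsilon/2$.

If $n$ is below a constant depending on $\varepsilon$, dynamic programming over pairs consisting of a subset of $W$ and a position finds a minimum-depth cover in polynomial time. This suffices because $2\ln n>1$. We may therefore assume that $n$ is large, and in particular that $3/\kappa\le(\varepsilon/4)\ln n$. By (3), any cover returned by SOLVE$(\sigma_0)$ then has depth at most

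$$
(2+3\varepsilon/4)\,d\ln n+LR.\tag{6}
$$

We also use the inequality $\ln n/\ln\ln n\le\ln N/\ln\ln N$, which holds for $16\le n\le N$.

(i) Try $d=1,2,\dots$ with $R=d+\lceil(\ln n)^\varepsilon\rceil$, and stop at the first cover. This happens for some $d\le D$. For large $n$,

$$
L\le1+\frac{2\ln n}{\varepsilon\ln\ln n}\le\frac\varepsilon4\ln n.
$$

Hence $LR\le(\varepsilon/4)d\ln n+(\ln n)^{1+\varepsilon}$, and (6) gives the depth bound. In Proposition 16, the factor $d^{O(\log n/\log R)}$ is polynomial because $R\ge d$. The factor $(\log N)^{O(\log n/\log R)}$ is $N^{O(1/\varepsilon)}$ because $\ln R\ge\varepsilon\ln\ln n$.

(ii) Let $d_0=\lceil e^{16/\varepsilon}\rceil$. By trying all root positions recursively, we can find a minimum-depth cover in polynomial time if one of depth less than $d_0$ exists. Otherwise $D\ge d_0$, and we try $d=d_0,d_0+1,\dots$ with $R=d$ until a cover is returned. Again $d\le D$. For large $n$ we have $L\le1+(\varepsilon/8)\ln n\le(\varepsilon/4)\ln n$, so (6) is at most $(2+\varepsilon)D\ln n$. The time is $N^{O(1)}(\log N)^{O(\log n)}=N^{O(\log\log n)}$. ◇

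For Theorem 10 we need the following form of the anti-universal families of Naor et al. (1995). We include a proof along their lines. Write $[s]=\{1,\dots,s\}$.

**Lemma 18** *Fix $k\ge2$ and let $t=k^3\lceil\ln s\rceil$. For large $s$ one can build, in time polynomial in $s$, a family $\mathcal P$ of maps $[s]\to[k]$ with $\ln|\mathcal P|\le t/(k-1)+o(t)$ and the following property. For every $C\subseteq[s]$ with $|C|\le t$ and every $\varphi:C\to[k]$, some $p\in\mathcal P$ differs from $\varphi$ at every point of $C$.*

**Proof.** Let $r=\lceil\ln t\rceil$ and $a=\lceil t/r\rceil$. We first build a family $\mathcal P_0$ with the same property for the domain $\{0,\dots,t^4\}$ and sets of size at most $a$. There are $2^{O(t)}$ pairs $(C,\varphi)$ to serve. A uniformly random map serves each with probability at least $(1-1/k)^a$. The method of conditional expectations finds a map that serves at least this fraction of the remaining pairs. Repeating this gives $|\mathcal P_0|\le O(t)\,(k/(k-1))^a$, in time $2^{O(t)}$.

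A member of $\mathcal P$ is specified by a prime $\ell\le t^4$, a division of $\{0,\dots,\ell-1\}$ into $r$ possibly empty intervals, and a member of $\mathcal P_0$ for each interval. To evaluate it at $c$, reduce $c$ modulo $\ell$ and apply to the residue the map of its interval.

Given $C$, the product of its pairwise differences has at most $t^2\log_2s\le t^3$ prime divisors. For large $t$, reduction modulo some prime $\ell\le t^4$ is therefore injective on $C$. Choose intervals containing at most $a$ residues of $C$ each, and a suitable map for each interval. This proves the property. Finally,

$$
|\mathcal P|\le t^4(t^4+1)^r|\mathcal P_0|^r\le\left(\frac k{k-1}\right)^t2^{O(\log^2t)},
$$

and the total time is $2^{O(t)}=s^{O(1)}$. ◇

**Proof of Theorem 10.** Fix an integer $k>12/\varepsilon$ and put $\delta=1/(3k^2)$. Take an instance from Theorem 17 with $c=4$, and let $s=S^2$. Normalize the edge weights to have sum 1, and replace an edge of weight $x$ by $\lceil xs\rceil$ unweighted copies. The new edge set $E$ satisfies $s\le|E|\le2s$. For large $s$, the value is either 1 or at most $(\log S)^{-4}+1/S\le(\ln s)^{-3}$. We regard the alphabet as $[s]$, and take $t$ and $\mathcal P$ from Lemma 18.

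*The te-set.* A *star* is a sequence $\xi=((e_1,f_1),\dots,(e_k,f_k))$ of pairs of edges, with repetitions allowed, such that all $e_i$ have the same right end and each $f_i$ has the same left end as $e_i$. A threshold $\theta\in\{0,\dots,s\}$ puts a label $c$ on side 0 if $c\le\theta$, and on side 1 otherwise.

The situations are all tuples $(\xi,\theta,\zeta,p)$ with $\zeta\in\{0,1\}$ and $p\in\mathcal P$. We call $\zeta$ the side of the situation. The two sides have two incomparable actions, with unit costs that add under merging. Situations are equiprobable and have deadline 1. There are two kinds of binary sensors.

- For each $f\in E$ and $a\in[s]$ there is a sensor $(f,a)$. At time 0 it reads 1 exactly when, for some $i$, we have $f_i=f$, the label $c=\pi_{e_i}(a)$ is defined and lies on side $\zeta$, and $p(c)=i$. At time 1 it reads 0.
- There are $\lceil\log_2n\rceil$ index sensors. They read 0 at time 0, and spell an index of $(\xi,\theta)$ at time 1.

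The construction takes polynomial time, and $n\le(2s)^{2k}\cdot2(s+1)|\mathcal P|$. For large $s$,

$$
\ln n\le(2k+2)\ln s+\frac t{k-1}+o(t)\le\left(1+\frac5k\right)\frac tk\le3k^2\ln s.\tag{7}
$$

In particular $n^\delta\le s\le|E|$. Put

$$
H=\left(1-\frac1k\right)\frac{2t}k\,|E|.
$$

We say that a tree *separates the sides* if no leaf is reached by situations of both sides.

*Value 1.* Take a labelling that satisfies every edge. For each $f\in E$, read at time 0 the sensor $(f,a)$ in which $a$ is the label of the left end of $f$. Then read the index sensors at time 1.

Consider a situation $(\xi,\theta,\zeta,p)$, and let $c$ be the label of the common right end of $e_1,\dots,e_k$. For every $i$, the map $\pi_{e_i}$ sends the label used for $f_i$ to $c$. If $c$ lies on side $\zeta$, the chosen sensor of $f_{p(c)}$ reads 1. If it does not, all chosen sensors of time 0 read 0. The index determines $c$ and $\theta$, so the readings determine $\zeta$.

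It follows that every situation has its own action as its target, and that $D\le|E|+\lceil\log_2n\rceil$. By (7), an algorithm as in the theorem would return a tree that separates the sides and has depth at most

$$
(2-\varepsilon+o(1))\left(1+\frac5k\right)\frac tk\,|E|.
$$

This is less than $H$ for large $s$, because $k>12/\varepsilon$.

*Value at most $(\ln s)^{-3}$.* Let $T$ be any temporal decision tree of depth at most $H$. From its root, follow the answer 0 through nodes of time 0 for as long as possible. Let $\Lambda(f)$ be the set of labels $a$ for which $(f,a)$ is read on this path. Then $\sum_f|\Lambda(f)|\le H$.

Choose a random star as follows. Choose a right vertex with probability proportional to its degree. Choose $e_1,\dots,e_k$ independently and uniformly among its edges. Choose each $f_i$ independently and uniformly among the edges at the left end of $e_i$. Each $f_i$ is then uniform in $E$, so the expectation of $\sum_i|\Lambda(f_i)|$ is at most $(1-1/k)2t$. Call the star *light* if this sum is at most $2t$. By Markov's inequality, it is light with probability at least $1/k$.

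Put $C_i=\pi_{e_i}(\Lambda(f_i))$. To bound the probability that two of these sets meet, consider the following random labelling, with independent choices at all vertices.

- A left vertex chooses a uniform incident edge $f$, and takes a uniform label from $\Lambda(f)$.
- A right vertex chooses a uniform incident edge $e'$, a uniform edge $f'$ at the left end of $e'$, and a uniform $a'\in\Lambda(f')$. It takes the label $\pi_{e'}(a')$.

If a list is empty or a projection is undefined, the vertex takes any label.

For a uniform edge $e$, the choices at its two ends give a tuple $(e,f,e',f')$ with the same distribution as $(e_1,f_1,e_2,f_2)$. If both lists have size at most $2t$ and their projections meet, then $e$ is satisfied with conditional probability at least $(2t)^{-2}$. Hence

$$
\Pr[\text{the star is light and }C_1\cap C_2\ne\emptyset]\le\frac{4t^2}{(\ln s)^3}=o(1).
$$

The same bound holds for every pair of indices. So for large $s$ there is a light star $\xi$ whose sets $C_1,\dots,C_k$ are pairwise disjoint.

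Their union $C$ has at most $2t$ elements. Define $\varphi(c)=i$ for $c\in C_i$, and choose $\theta$ so that each side contains at most $t$ elements of $C$. For each side $\zeta$, Lemma 18 gives a map $p_\zeta\in\mathcal P$ that differs from $\varphi$ at all elements of $C$ on that side.

The situations $(\xi,\theta,0,p_0)$ and $(\xi,\theta,1,p_1)$ read 0 at every node of the chosen path. Indeed, a reading of 1 would require a label $c\in C_i$ on side $\zeta$ with $p_\zeta(c)=i=\varphi(c)$. All later nodes have time label 1, and there the two situations agree. They reach the same leaf, so $T$ does not separate the sides.

We could therefore distinguish the two cases of Theorem 17 by running the supposed algorithm and checking whether its tree separates the sides with depth at most $H$. This would imply P = NP. ◇
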